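\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Condorcet Winner Probabilities - Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Condorcet winner is a candidate whom a strict majority of the voters prefers to each rival. We give short proofs of the two main results of Krishnamoorthy and Raghavachari on the probability that such a winner exists, for $m\ge2$ candidates and $n$ independent, identically distributed voters. When all rankings are equally likely, the limit of this probability as $n\to\infty$ is $2\sqrt\pi/(m+1)$ times the expected maximum of $m+1$ independent standard normal variables. Discarding one normal variable at random shows that the limit is strictly decreasing in $m$, and gives the exact size of each decrease. The same formula yields May's theorem that the limit tends to zero as $m\to\infty$. For every $n$, odd or even, we show by differentiating along one line segment that the probability is smallest when the voters choose uniformly among the $m$ rotations of a fixed ranking. For $m,n\ge3$ there are no other minimizers.
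\end{abstract}

\section{Introduction}

When voters submit complete rankings, an election can be decided from the first places alone or by comparing the candidates two at a time. Condorcet's rule takes the second course and elects a candidate who wins every comparison by a strict majority. A candidate with a strict majority of the first places always qualifies.

The rule can fail to elect anyone. If three voters submit $C_1C_2C_3$, $C_2C_3C_1$ and $C_3C_1C_2$, each candidate loses one comparison by two votes to one. To measure how often this happens, one lets $n$ voters draw their rankings of $m$ candidates independently from a common distribution, called a culture.

Niemi and Weisberg \cite{nw} and Garman and Kamien \cite{gk} connected the case $n\to\infty$ with normal orthant probabilities. Let $P(m)$ be the limiting probability of a winner when all rankings are equally likely. May \cite{may} showed that $P(m)\to0$. Krishnamoorthy and Raghavachari \cite{kr} derived the limit for an arbitrary culture and presented two new results:
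\begin{itemize}
\item[(A)] $P(m+1)<P(m)$ for $m\ge2$. This is the limiting form of a conjecture of Kelly \cite{kelly}.
\item[(B)] For any $m\ge2$ and $n\ge1$, the probability of a winner is minimized by the uniform distribution on the rotations of one ranking. As reported in \cite{kr}, Gillett had conjectured this for $m=3$, and Buckley had proved it for $m=n=3$.
\end{itemize}
Both questions have been studied since. Kim and Shin \cite{ks} proved the analogue of (A) for each odd $n\ge3$, using log-odds coordinates on a cube. Their argument is considerably longer than that of \cite{kr}, and letting $n\to\infty$ in their statement gives only $P(m+1)\le P(m)$. Sauermann \cite{sau} proved (B) for odd $n$. She reduces it to an inequality for binomial tails, which she establishes through several auxiliary lemmas and an analysis of the minimizing point.

The purpose of this paper is to prove (A) and (B) in full with less work. Section 2 derives the limit for a general culture, so that nothing is assumed from \cite{kr}. In Section 3 we recognize $P(m)$ as a multiple of an expected maximum. Statement (A) then reduces to the fact that, among four or more distinct numbers, the second largest exceeds the second smallest. In Section 4 we prove (B) from the fact that, of two entries of a probability vector, the larger is at least as close to $1/2$ as the smaller. This argument treats odd and even $n$ together and needs no auxiliary lemmas. The tools are classical, and we credit them where they are used.

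\section{Condorcet Winner: Formulation and Limit for a General Culture}

Let the candidates be $C_1,\dots,C_m$, with $m\ge2$. Write $P(m,n;p)$ for the probability that a Condorcet winner exists when $n$ independent voters draw their rankings from the culture $p$. There is never more than one winner.

For a single voter put $X_{ij}=1$ if $C_i$ is ranked above $C_j$, and $X_{ij}=-1$ otherwise. Let
\[
\lambda_{ij}=E[X_{ij}],\qquad J_i=\{j\ne i:\lambda_{ij}=0\}.
\]
Let $(G_{ij})_{j\in J_i}$ be a centered normal vector with covariances $E[X_{ij}X_{il}]$. Set $L_i=0$ if $\lambda_{ij}<0$ for some $j\neq i$. Otherwise set
\[
L_i=\Pr(G_{ij}>0\text{ for all }j\in J_i),
\]
which is $1$ if $J_i$ is empty. The following is the limit formula of \cite{kr}, with the standard proof.

\medskip\noindent{\bf Proposition 1:} For every $m\ge2$ and every culture $p$,
\[
\lim_{n\to\infty}P(m,n;p)=L_1+\cdots+L_m .
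\]

\noindent{\bf Proof:} Let $S_{ij}$ be the sum of $X_{ij}$ over the voters, so that $C_i$ wins exactly when $S_{ij}>0$ for all $j\ne i$. If $\lambda_{ij}\ne0$, the law of large numbers gives $S_{ij}$ the sign of $\lambda_{ij}$ with probability tending to $1$. By the central limit theorem, $(S_{ij}/\sqrt n)_{j\in J_i}$ converges in distribution to $(G_{ij})_{j\in J_i}$. Each $G_{ij}$ has variance $1$, so the boundary of the positive orthant has probability zero. Hence $\Pr(C_i\text{ wins})\to L_i$, and we sum over $i$. \hfill$\Box$

\medskip
The proof also shows that $\Pr(S_{ij}=0)\to0$. The limit is therefore unchanged if a winner is allowed to tie, as in Kelly's definition.

\section{Condorcet Winner: The Equally Likely Case}

Suppose that all $m!$ rankings are equally likely. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Among $r$ independent standard normal variables, let
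\begin{center}
\begin{tabular}{ccl}
$\mu_r$ &=& expected value of the largest,\\
$\nu_r$ &=& expected value of the second largest.
\end{tabular}
\end{center}

\noindent{\bf Proposition 2:} For $m\ge2$,
\begin{equation}
P(m)=2\sqrt\pi\,\frac{\mu_{m+1}}{m+1}.
\label{max}
\end{equation}

\noindent{\bf Proof:} Every $\lambda_{ij}$ is zero. For $j\ne l$, the product $X_{1j}X_{1l}$ is $-1$ exactly when $C_1$ is ranked between $C_j$ and $C_l$, which has probability $1/3$. So the $G_{1j}$ have common correlation $1/3$. The same is true of the differences $T-Z_j$, where $T,Z_2,\dots,Z_m$ are independent centered normal variables, $T$ has variance $1/2$, and each $Z_j$ has variance $1$. Thus $P(m)=m\Pr(T>Z_2,\dots,T>Z_m)$. The density of $T$ is $2\sqrt\pi\,\phi^2$. Conditioning on $T$ and integrating by parts, with $\phi'(t)=-t\phi(t)$, we get
\[
\frac{P(m)}{2\sqrt\pi}
=\int_{-\infty}^{\infty} m\,\Phi(t)^{m-1}\phi(t)^2\,dt
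=\int_{-\infty}^{\infty} t\,\Phi(t)^m\phi(t)\,dt .
\]
Finally, $(m+1)\Phi^m\phi$ is the density of the maximum of $m+1$ independent standard normal variables. \hfill$\Box$

\medskip
May's theorem can be read off from (\ref{max}). For $s>0$, Jensen's inequality and the bound of a maximum by a sum give $e^{s\mu_r}\le re^{s^2/2}$. Taking $s=\sqrt{2\log r}$ yields $\mu_r\le\sqrt{2\log r}$, so
\[
P(m)\le\frac{\sqrt{8\pi\log(m+1)}}{m+1}\longrightarrow0 .
\]
The bound is asymptotically exact, because $\mu_r/\sqrt{2\log r}\to1$ (see \cite[Section 28.6]{cra}). We claim no novelty for the rate; May \cite{may} and Pittel \cite{pit} studied it by direct analysis of the integral.

We now prove (A).

\medskip\noindent{\bf Proposition 3:} For $m\ge2$,
\[
P(m)-P(m+1)=\frac{2\sqrt\pi\,\nu_{m+2}}{(m+1)(m+2)}>0 .
\]

\noindent{\bf Proof:} Take $r=m+2$ independent standard normal variables and discard one at random. With probability $1/r$ the largest is discarded and the second largest takes its place. Otherwise the maximum is unchanged. Hence
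\[
\mu_{r-1}=\frac{r-1}{r}\,\mu_r+\frac1r\,\nu_r .
\]
Dividing by $r-1$ and using (\ref{max}) gives the stated equality. By symmetry the second smallest variable has mean $-\nu_r$. Since $r\ge4$, it is almost surely less than the second largest, so $\nu_r>0$. \hfill$\Box$

\medskip
Table \ref{tab} illustrates both formulas, using the expected normal order statistics of \cite{tei}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline\hline
$m$&$\mu_{m+1}$&$P(m)$&$\nu_{m+2}$&$P(m)-P(m+1)$\\ \hline\hline
2&0.84628&1.0000&0.29701&0.0877\\ \hline
3&1.02938&0.9123&0.49502&0.0877\\ \hline
4&1.16296&0.8245&0.64176&0.0758\\ \hline
5&1.26721&0.7487&0.75737&0.0639\\ \hline
6&1.35218&0.6848&0.85222&0.0539\\ \hline\hline
\end{tabular}
\caption{Limiting probabilities for equally likely rankings}
\label{tab}
\end{table}

The one-dimensional integral for $P(m)$ is classical, and \cite{kr} also integrates it by parts. That proof goes on to split the integral, reflect one half, and expand a polynomial inequality in $\Phi$. It needs a separate Cauchy--Schwarz computation for May's theorem. Reading the integral as an expected maximum removes these steps. The link between equicorrelated orthant probabilities and moments of normal order statistics goes back to Ruben \cite{rub}, and the discarding identity is a standard recurrence \cite[Section 3.4]{dn}. We have not seen them applied to (A).

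\section{Condorcet Winner: The Minimum Probability}

Call a culture \emph{cyclic} if, for some numbering of the candidates, it gives probability $1/m$ to each of the rankings
\[
C_iC_{i+1}\cdots C_mC_1\cdots C_{i-1},\qquad i=1,\dots,m.
\]
Put $k=\lfloor n/2\rfloor$, and let $f(t)$ be the probability that a binomial variable with parameters $n$ and $t$ exceeds $n/2$. Then $f$ is the distribution function of the $(k+1)$st smallest of $n$ independent uniform variables on $[0,1]$, so
\begin{equation}
f'(t)=n\binom{n-1}{k}t^k(1-t)^{n-1-k}
=n\binom{n-1}{k}\,[t(1-t)]^{\,n-1-k}\;t^{\,2k+1-n}.
\label{der}
\end{equation}
Both exponents in the last expression are nonnegative, whether $n$ is odd or even. We now prove (B).

\medskip\noindent{\bf Proposition 4:} For all $m\ge2$, $n\ge1$ and every culture $p$,
\[
P(m,n;p)\ \ge\ m\,f(1/m),
\]
with equality if $p$ is cyclic.

\medskip\noindent{\bf Proof:} Let $x_i$ be the probability that a voter ranks $C_i$ first. A candidate with a strict majority of the first places is the winner, so
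\begin{equation}
P(m,n;p)\ge f(x_1)+\cdots+f(x_m).
\label{first}
\end{equation}
In a cyclic culture, every voter who does not rank $C_i$ first prefers $C_{i-1}$ to $C_i$ (indices modulo $m$). So $C_i$ can win in no other way, and $P(m,n;p)=mf(1/m)$.

It remains to show that $\sum_i f(x_i)\ge mf(1/m)$. For $0\le s\le1$ consider the probability vector with entries $y_i=(1-s)/m+sx_i$. If $i\neq j$ and $x_i\ge x_j$, then $y_i\ge y_j$ and
\begin{equation}
y_i(1-y_i)-y_j(1-y_j)=(y_i-y_j)(1-y_i-y_j)\ge0 ,
\label{half}
\end{equation}
so $f'(y_i)\ge f'(y_j)$ by (\ref{der}). Since $\sum_i x_i=1$, it follows that
\begin{equation}
\begin{split}
\frac{d}{ds}\sum_i f(y_i)&=\sum_i\Bigl(x_i-\frac1m\Bigr)f'(y_i)\\
&=\frac1m\sum_{i<j}(x_i-x_j)\bigl(f'(y_i)-f'(y_j)\bigr)\ \ge\ 0 .
\end{split}
\label{path}
\end{equation}
The sum $\sum_i f(y_i)$ equals $mf(1/m)$ at $s=0$ and $\sum_i f(x_i)$ at $s=1$. \hfill$\Box$

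\medskip
For $m=3$ this is Gillett's conjecture. The minimum is $7/9$ for three voters and $1/3$ for four.

The bound (\ref{first}) is Sauermann's reduction \cite{sau}. A weaker version, which keeps only one ranking for each candidate, appears in \cite{kr}, as does the evaluation for the cyclic culture. The simplification lies in (\ref{half}) and (\ref{path}). Since $f$ is not convex on $[0,1]$ for $n\ge3$, both earlier arguments treat a coordinate above $1/2$ separately, whereas (\ref{half}) holds on the whole simplex. The passage from ordered derivatives to (\ref{path}) is the familiar mechanism of Schur's criterion \cite{mo}. The inequality for $\sum_i f(x_i)$ can also be deduced from Rinott's general theorem that multinomial expectations preserve Schur convexity \cite{rin}, which we do not use.

The proof of (B) is complete. As a supplement, we determine all the minimizers.

\medskip\noindent{\bf Proposition 5:} If $m\ge3$, $n\ge3$ and $P(m,n;p)=mf(1/m)$, then $p$ is cyclic.

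\medskip\noindent{\bf Proof:} For $0<s<1$ every $y_i$ is positive, so (\ref{half}) is strict when $x_i>x_j$, because $m\ge3$. Also $n-1-k\ge1$. Thus (\ref{path}) is strict unless all $x_i$ are equal, and we conclude that $x_i=1/m$ for all $i$. Equality must hold in (\ref{first}) as well. So in every profile of positive probability, a winner has a strict majority of the first places.

For each candidate $b$ choose a ranking $\sigma_b$ of positive probability headed by $b$, and let $g(b)$ be its second entry. We claim that
\begin{equation}
\sigma_c\text{ ranks $b$ above $g(b)$ whenever }g(b)\ne c .
\label{claim}
\end{equation}
If this fails, then $b$, $c$ and $g(b)$ are distinct. Put $q=n-k-1$. Let $q$ voters submit $\sigma_b$, let $q$ submit $\sigma_c$, and let the remaining one or two submit $\sigma_{g(b)}$. Each group has at most $k$ voters, so no candidate has a strict majority of the first places. Yet $g(b)$ beats $b$ with the last two groups, and beats every other rival with the first and last, each time with at least $n-q=k+1$ votes. This contradiction proves (\ref{claim}).

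By (\ref{claim}), the sequence $b,g(b),g^2(b),\dots$ moves down $\sigma_c$ at each step that does not land on $c$, so some step lands on $c$. As $b$ and $c$ are arbitrary, $g$ is a cycle through all $m$ candidates, and $\sigma_c$ is the ranking $c,g(c),\dots,g^{m-1}(c)$. Any one of these rankings determines $g$, so changing the choice of a single $\sigma_c$ cannot change $g$. Hence $\sigma_c$ is the only ranking of positive probability headed by $c$, and its probability is $1/m$. \hfill$\Box$

\section{Conclusion}

For independent voters with equally likely rankings, the limiting probability of a Condorcet winner is a multiple of an expected normal maximum. Its strict decrease for $m\ge2$ and its convergence to zero both follow from that formula in a few lines. This argument concerns the limit only; for monotonicity in $m$ at a fixed odd $n$ we refer to \cite{ks}. For any number of independent, identically distributed voters, the least probability of a strict Condorcet winner is $mf(1/m)$, and one differentiation along a segment proves it. When $m,n\ge3$, this value is attained by the cyclic cultures and by no others.

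\end{document}
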